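\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm,nohead]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathcal C}
\newcommand{\G}{\mathcal G}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\Comp}{Comp}

\begin{document}
\title{The oracle complexity of piecewise star-convex functions\\ with a nonsmooth difference-of-convex structure}
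\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimization of $f=g-h$, where $g$ is convex with Lipschitz gradient, $h$ is convex, and $f$ is star-convex on each of $m$ unknown convex cells. The Frank--Wolfe method is known to converge on this class at rate $1/k$ after an unquantified transient, whereas smooth star-convex functions admit the accelerated rate $1/k^2$. We prove that the optimal rate for finite partitions lies strictly in between and has exponent $3/2$. When the constraints are absent or far from the cell minimizers, a randomized method finds a point within $\varepsilon$ of the minimum of its cell using $\widetilde{\mathcal O}(m^3\varepsilon^{-2/3})$ first-order oracle calls, in any dimension and with no transient. Conversely, for each $\delta>0$ there is a constant number of cells for which every randomized method needs $\varepsilon^{-2/3+\delta}$ calls, even if every cell contains a global minimizer.
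\end{abstract}

\section{Introduction}
A DC optimization problem asks for the minimum of a difference $f=g-h$ of two convex functions. We consider the case in which $\nabla g$ is $L$-Lipschitz and $h$ may be nonsmooth. D\'iaz Mill\'an, Ferreira and Ugon \cite{DFU} observed that several objectives of this form are \emph{piecewise star-convex}: the domain splits into convex cells, and on each cell $f$ is star-convex in the sense of Nesterov and Polyak \cite{NP}. For finite partitions they obtained an $\mathcal O(1/k)$ rate for a Frank--Wolfe method that does not know the cells. The error is measured against a cell minimum, and the rate holds after a transient of unspecified length \cite[Theorem~5.5]{DFU}. Since this is also the rate of Frank--Wolfe on convex functions, it raises the question whether such objectives are as easy to minimize as smooth convex ones.

For a single cell and a smooth objective the answer is yes. Let $R$ bound the distance to a minimizer, let $\varepsilon$ be the accuracy, and put $\kappa=LR^2/\varepsilon$. Smooth convex minimization takes $\Theta(\kappa^{1/2})$ first-order oracle calls \cite{NY,Nes}, and up to a logarithm the same holds for star-convex functions \cite{GGK,HSS}. This acceleration has been extended to other norms \cite{LLK} and to constraints \cite{MR}. Star-convex functions can also be minimized in time polynomial in the dimension and in $\log(1/\varepsilon)$ \cite{LV}. All these methods accumulate information about one fixed minimizer. With several cells, each subgradient concerns the minimizer of its own cell, and the oracle does not say which cell that is. Unknown partitions are also treated in \cite{ZS,LZ}, for convex or weakly convex piecewise smooth functions, which excludes the concave kinks produced by $h$. To our knowledge, no dimension-free upper bound better than $\kappa$, and no lower bound better than $\kappa^{1/2}$, has been published for a fixed number of unknown star-convex cells.

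In this paper we show that the correct exponent is $2/3$. Let $\Comp_m(\kappa)$ be the dimension-free randomized oracle complexity for $m$ cells, as defined in Section~\ref{sec:star}. We prove that
\begin{equation}\label{eq:main}
\kappa^{2/3-\delta}\ \le\ \Comp_m(\kappa)\ \le\ C\,m^3\kappa^{2/3}\log^3(4m\kappa).
\end{equation}
The upper bound holds for all $m$ and all $\kappa\ge1$. The lower bound holds for each $\delta>0$, all $m\ge m(\delta)$ and all large $\kappa$. Thus piecewise star-convex problems can be accelerated, but no bound of the form $C(m)\kappa^{1/2}$ is possible. The upper bound counts oracle calls only, and the internal computations of our method are exponential. It assumes one star center per cell, and constraints that are absent or far from the centers. These assumptions only strengthen the lower bound, which applies to the class of \cite{DFU}.

The method simulates a long Frank--Wolfe-type trajectory toward guessed centers, locates a faulty guess by bisection, and learns the cells only inside a slowly growing subspace. It uses the specialist framework of \cite{FSSW} with the linear weight update of \cite{CMS}. Bisection along a segment plays a related role in \cite{HSS}. The lower bound builds on the max-type chains of \cite{NY}, smoothing as in \cite{GN}, random rotations \cite{WS,CDHS}, random sketches of norms \cite{AMS}, and the idea of hiding a descent direction behind a concave kink \cite{KS}.

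Section~\ref{sec:prel} collects auxiliary facts, and Section~\ref{sec:problem} states the problem. Section~\ref{sec:star} defines the function class and gives its first-order properties. The algorithm and the upper bound are in Section~\ref{sec:alg}, and the lower bound is in Section~\ref{sec:lower}. Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prel}
We write $t_+=\max\{t,0\}$, applied entrywise to vectors, $\one$ for the vector of ones, $\mathbf e_j$ for the coordinate vectors, and $\varphi'(x;d)$ for the one-sided directional derivative. A function $\varphi$ on a Euclidean space is \emph{$\mu$-weakly convex} if $\varphi+\frac\mu2\|\cdot\|^2$ is convex. It is \emph{$\mu$-semiconcave} if $-\varphi$ is $\mu$-weakly convex. Maxima preserve the first property and minima preserve the second.

We also use the following elementary rule. Suppose $\Psi$ is nondecreasing in each variable and has a bounded Lipschitz gradient, and $\varphi_1,\varphi_2$ are Lipschitz and weakly convex (respectively, semiconcave). Then so is $\Psi(\varphi_1,\varphi_2)$, with constants depending only on those of the data.

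The next statement contains the standard properties of the Moreau envelope; see, for instance, \cite[Section~2]{DD}.

\begin{proposition}\label{pr:moreau}
Let $\Phi$ be Lipschitz and $\mu$-weakly convex, and let $0<\lambda<1/\mu$. For each $X$, the function $\Phi+\|\cdot-X\|^2/(2\lambda)$ is strongly convex. Let $X'$ be its minimizer and $F(X)$ its minimum. Then $F$ is continuously differentiable and $(1/\lambda)$-semiconcave, and
\[
\nabla F(X)=(X-X')/\lambda,\qquad \ip{\nabla F(X)}{d}\le\Phi'(X';d)\quad\text{for all }d.
\]
\end{proposition}

A standard Gaussian variable $\gamma$ satisfies $\Prob(|\gamma|<1/Z)\le1/Z$ and $\Prob(|\gamma|>Z/2)\le2e^{-Z^2/8}$. This gives the following estimate.

\begin{lemma}\label{le:gauss}
Let $\alpha^1,\dots,\alpha^k$ be independent standard Gaussian vectors, and put $\|z\|_\alpha=\max_i|\ip{\alpha^i}{z}|$. For fixed $z$ and $Z\ge1$, the inequalities
\begin{equation}\label{eq:sketch}
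\|z\|/Z\le\|z\|_\alpha\le Z\|z\|/2
\end{equation}
fail with probability at most $Z^{-k}$ and $2ke^{-Z^2/8}$, respectively.
\end{lemma}

\section{The DC optimization problem}\label{sec:problem}
We consider
\begin{equation}\label{eq:problem}
\min_{x\in\C}f(x):=g(x)-h(x),
\end{equation}
where $\C\subset\R^n$ is closed and convex and $g,h:\R^n\to\R$ are convex. We assume throughout that
\begin{itemize}
\item[\bf(A)] $g$ is continuously differentiable and $\nabla g$ is $L$-Lipschitz on $\C$.
\end{itemize}
An \emph{oracle call} at $x$ returns $f(x)$ and an arbitrary element of the Clarke subdifferential $\partial^cf(x)=\nabla g(x)-\partial h(x)$. The descent lemma for $g$ and the subgradient inequality for $h$ give
\begin{equation}\label{eq:upper}
f(y)\le f(x)+\ip{v}{y-x}+\tfrac L2\|y-x\|^2,\qquad x,y\in\C,\quad v\in\partial^cf(x).
\end{equation}
Conversely, every $L$-semiconcave function on $\R^n$ has the form \eqref{eq:problem} with $g=\frac L2\|\cdot\|^2$. Our hard functions use this fixed $g$, so separate oracles for $g$ and $h$ would not help against them.

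\section{Piecewise star-convexity with a nonsmooth DC structure}\label{sec:star}
In this section we fix the function class and relate star-convexity on a cell to a first-order inequality.

\begin{definition}\label{def:class}
A function $f$ as in \eqref{eq:problem} belongs to $\mathcal F_m(L,R)$ if $\C$ is the union of at most $m$ closed convex cells $\C_i$ with nonempty, pairwise disjoint interiors, and each cell contains a \emph{center} $c_i$ such that $\|c_i\|\le R$, $f(c_i)=f_i^*:=\min_{\C_i}f$, and
\[
f(\lambda c_i+(1-\lambda)x)\le\lambda f_i^*+(1-\lambda)f(x),\qquad x\in\C_i,\quad\lambda\in[0,1].
\]
The \emph{residual} of $x\in\C$ is $e(x):=\max\{f(x)-f_i^*:\ x\in\C_i\}$.
\end{definition}

This is \cite[Definition~4.3]{DFU} for a finite partition, except that the center within a cell is not allowed to depend on $x$. If the cell minima coincide, $e(x)$ is the global optimality gap.

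We let $\Comp_m(\kappa)$ be the smallest $T$ with the following property. In every dimension, for $\C=\R^n$ and $LR^2/\varepsilon=\kappa$, some randomized method that is given $m,L,R,\varepsilon$ makes at most $T$ oracle calls and, for every $f\in\mathcal F_m(L,R)$, returns $x$ with $e(x)\le\varepsilon$ with probability at least $2/3$.

\begin{example}
Let $g$ be coercive and satisfy {\bf(A)}, and let $h$ be a maximum of $m$ affine functions. Then $f$ is convex on each region where $h$ is affine, so $f\in\mathcal F_m(L,R)$ for some $R$. This covers the minima of quadratics and the quadratic minus $\ell_1$ models of \cite{DFU}.
\end{example}

\begin{proposition}\label{pr:first}
If $f\in\mathcal F_m(L,R)$, $x\in\inte\C_i$ and $v\in\partial^cf(x)$, then $\ip{v}{x-c_i}\ge f(x)-f_i^*$.
\end{proposition}
\begin{proof}
For small $t>0$ the point $x_t=x+t(x-c_i)$ lies in $\C_i$. The star inequality at $x_t$ gives $f(x_t)-f(x)\ge t(f(x)-f_i^*)$. Bound the left side by \eqref{eq:upper}, divide by $t$, and let $t\downarrow0$.
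\end{proof}

\begin{remark}
The inequality is stated in \cite[Proposition~4.9]{DFU} for all points of a cell, but it can fail on the boundary. Take $f(x)=x^2/2-|x|$, the cell $[0,\infty)$, and $x=v=0$. Our algorithm avoids the boundaries by randomization.
\end{remark}

The following converse will be used to verify star-convexity in the lower bound.

\begin{proposition}\label{pr:converse}
Let $q$ be Lipschitz, let $K$ be closed and convex with nonempty interior, and let $c\in K$. If $\ip{\nabla q(x)}{x-c}\ge q(x)$ for almost every $x\in K$, then $q(c+t(x-c))\le tq(x)$ for all $x\in K$ and $t\in[0,1]$.
\end{proposition}
\begin{proof}
By Fubini's theorem in polar coordinates, for almost every $x\in K$ the hypothesis holds at almost every point of $[c,x]$. For such $x$, the function $t\mapsto q(c+t(x-c))/t$ is nondecreasing on $(0,1]$. The claim follows by continuity.
\end{proof}

\section{An accelerated algorithm}\label{sec:alg}
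In this section $f\in\mathcal F_m(L,R)$ and $\kappa\ge1$. We assume that
\begin{itemize}
\item[\bf(B)] either $\C=\R^n$, or $\C\supset B(0,10R)$ and $\kappa$ is large enough in terms of $m$.
\end{itemize}
Draw $\bar x$ uniformly from $B(0,R)$ and replace $f$ by $f(\bar x+2R\,\cdot)/(4LR^2)$. We may then assume that $L=1$, $\|c_i\|\le1$ and $\varepsilon=1/(4\kappa)$.

For $i\ne j$ there is a nonconstant affine function $A_{ij}=-A_{ji}$ that is nonnegative on $\C_i$ and nonpositive on $\C_j$. We fix these functions before drawing $\bar x$, so that almost surely $A_{ij}(0)\ne0$. If $y\in\inte\C$ and no $A_{ij}$ vanishes at $y$, then $y$ is interior to exactly one cell $\C_i$. This cell is characterized by $A_{ij}(y)>0$ for all $j\ne i$.

Let $K$ be a large absolute constant, put $\Lambda=\log(m/\varepsilon)$, and set
\begin{equation}\label{eq:param}
\sigma_1=\varepsilon^{-1/6},\qquad\sigma_2=\varepsilon^{-1/4},\qquad
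p=\frac1{Km^2\sigma_1\Lambda},\qquad T=\lceil K^2m^3\varepsilon^{-2/3}\Lambda^2\rceil .
\end{equation}
The auxiliary parameters are $\tau=\varepsilon/T^3$, $N=\lceil2T^4/\varepsilon^2\rceil$ and $\varrho=T^{-24}$. Note that $m^2\le T$, $\sigma_1\le T$ and $1/\varepsilon\le T^2$.

The algorithm maintains a subspace $W_k$, with orthogonal projector $P_k$ and an orthonormal basis $q_1,\dots,q_d$ that is only ever extended. It also maintains weights on a finite set of \emph{specialists}, each of which guesses one cell and its center. A specialist $\theta$ is an array of numbers $\alpha_{lj},\beta_{lj},\gamma_j$, for $1\le l<m$ and $0\le j\le T$, each an odd multiple of $\varrho$ in $[-1,1]$. It defines the affine functions
\begin{equation}\label{eq:code}
H_{l0}=\beta_{l0},\qquad H_{lj}(y)=\alpha_{lj}H_{l,j-1}(y)+\beta_{lj}\ip{q_j}{y},\qquad 1\le j\le d.
\end{equation}
The specialist is \emph{awake} at $y$ if $H_{ld}(y)>0$ for all $l$. Its \emph{guess} $c(\theta)$ is the projection of $\sum_{j=1}^d\gamma_jq_j$ onto the unit ball. All random choices below are made afresh.

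\medskip\hrule
\begin{algorithm}\label{alg}{\bf Subspace learning algorithm}
\begin{description}
\item[Step 0.] Set $x^0=0$, $W_0=\{0\}$ and $k=0$. Give the specialists equal weights with sum one.
\item[Step 1.] For $y\in W_k$, let $z_k(y)$ be the weighted mean of the guesses of the specialists awake at $y$, or $0$ if there are none. Without calling the oracle, compute $\bar y^0=x^k$ and
\[
s^t=z_k(\bar y^t)+T^{-2}\xi^t,\qquad\bar y^{t+1}=\bar y^t+\tau(s^t-\bar y^t),\qquad0\le t<N,
\]
where $\xi^t$ is uniform in the unit ball of $W_k$.
\item[Step 2.] Let $\phi(t)=f(\bar y^t)+t\tau\varepsilon/(2T)$. By bisection, find $t$ with $\phi(t)\le\phi(0)<\phi(t+1)$. Set $y^k=\bar y^t$ and $z^k=z_k(y^k)$, and obtain $v^k\in\partial^cf(y^k)$.
\item[Step 3.] Set $\nu_k=\max\{\|P_kv^k\|/\sigma_1,\ \|v^k\|/\sigma_2,\ \varepsilon\}$. Multiply the weight of each specialist $\theta$ awake at $y^k$ by
\begin{equation}\label{eq:factor}
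1+\frac{\ip{v^k}{z^k-c(\theta)}}{4\sigma_1\nu_k}.
\end{equation}
\item[Step 4.] With probability $p$, set $W_{k+1}=W_k+\R v^k$ and $\sigma=\sigma_2$. Otherwise set $W_{k+1}=W_k$ and $\sigma=\sigma_1$.
\item[Step 5.] Put $\bar v=P_{k+1}v^k$ and $\ell=\sigma\varepsilon/5$. If $\|\bar v\|<\sigma\varepsilon$, set $x^{k+1}=y^k$. Otherwise draw $\xi$ uniformly in the unit ball of $W_{k+1}$ and set
\[
x^{k+1}=y^k-\ell\,\bar v/\|\bar v\|+\ell\,\xi/2.
\]
Increase $k$ by one. If $k<T$, go to {\bf Step 1}. Otherwise return one of $y^0,\dots,y^{T-1}$, chosen uniformly at random.
\end{description}
\end{algorithm}
\hrule\medskip

The subspace will reach dimension about $\varepsilon^{-1/2}$, and learning the cells will cost about $\varepsilon^{-1/6}$ iterations per dimension. We first check that the steps can be carried out.

\begin{proposition}\label{pr:well}
Algorithm~\ref{alg} is well defined. All points it generates lie in $\inte\C$ and have norm at most $T-2$. The weights stay positive with sum one. Moreover,
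\begin{equation}\label{eq:mistake}
f(x^{k+1})\le f(y^k)\le f(x^k)\le\min_\C f+\tfrac12,\qquad\ip{v^k}{z^k-y^k}\ge-2\nu_k/T,
\end{equation}
and, whenever $\|\bar v\|\ge\sigma\varepsilon$ in {\bf Step 5},
\begin{equation}\label{eq:descent}
f(x^{k+1})\le f(y^k)-\sigma\varepsilon\|\bar v\|/20.
\end{equation}
\end{proposition}
\begin{proof}
Step 1 takes convex combinations with points of norm at most $2$, and Step 5 moves by at most $3\ell/2$. Hence all norms are at most $2+\frac3{10}T\varepsilon^{3/4}\le T-2$. This bound is at most $3$ when $\varepsilon$ is small in terms of $m$, so {\bf(B)} places the points in $\inte\C$.

Some center $c$ minimizes $f$ on $\C$. It is an interior point, so $0\in\partial^cf(c)$, and \eqref{eq:upper} gives $f(x^0)\le\min_\C f+\frac12$. If $x^k$ satisfies the same bound, then $\phi(N)\ge\min_\C f+1>\phi(0)$. Bisection can therefore maintain indices $t_1<t_2$ with $\phi(t_1)\le\phi(0)<\phi(t_2)$ until they are consecutive. The resulting index satisfies $f(y^k)\le f(x^k)$ and, by \eqref{eq:upper},
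\[
-\frac{\tau\varepsilon}{2T}<f(\bar y^{t+1})-f(\bar y^t)\le\tau\ip{v^k}{s^t-y^k}+\frac{\tau^2T^2}2 .
\]
Thus $\ip{v^k}{s^t-y^k}\ge-\varepsilon/T$. Since $T^{-2}|\ip{v^k}{\xi^t}|\le\sigma_1\nu_k/T^2\le\nu_k/T$, the last inequality in \eqref{eq:mistake} follows.

If $\|\bar v\|\ge5\ell$, then \eqref{eq:upper} shows that Step 5 decreases $f$ by at least $\frac12\ell\|\bar v\|-\frac98\ell^2\ge\frac14\ell\|\bar v\|$. This proves \eqref{eq:descent} and completes the induction. Finally, the factors \eqref{eq:factor} lie in $[\frac12,\frac32]$, and their weighted mean is one by the definition of $z^k$.
\end{proof}

\subsection{Convergence analysis}
We show that the true cells are represented by specialists whose description length depends on $D:=\dim W_T$, and not on $n$. Note that $\E D\le pT$. Write $e_k=e(y^k)$, and let $i_k$ be a cell that contains $y^k$ and attains this residual.

\begin{lemma}\label{le:faithful}
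There is an event $\mathcal E$ of probability at least $1-32/T^2$ on which each $y^k$ is interior to its cell and the following holds. For each cell $i$ there is a set $\Theta_i$ of specialists, of initial weight at least $(\varrho/2)^{2m(D+1)}$, whose members behave identically throughout the run. At iteration $k$ they are awake at $y^k$ exactly when $i_k=i$, and their guess is within $T^{-2}$ of $P_kc_i$.
\end{lemma}
\begin{proof}
Let $A(y)=a_0+\ip{a}{y}$ be one of the separating functions. Put
\[
n_j=\Big(a_0^2+\sum_{l\le j}\ip{a}{q_l}^2\Big)^{1/2},\qquad
A^{(j)}(y)=\frac1{n_j}\Big(a_0+\sum_{l\le j}\ip{a}{q_l}\ip{q_l}{y}\Big).
\]
These functions obey \eqref{eq:code} with coefficients $\beta_0=\pm1$, $\alpha_j=n_{j-1}/n_j\in(0,1]$ and $\beta_j=\ip{a}{q_j}/n_j$. Round the coefficients to the nearest admissible numbers, which keeps the $\alpha_j$ positive. At any generated point we have $|A^{(j)}|\le T$. Each step of the recursion therefore adds an error of at most $2T\varrho$, and the total error is less than $T^{-21}$.

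Consider a point $y$ created by a random draw in Step 1 or Step 5 while the subspace has dimension $j$. Conditionally on the past, $y$ is uniform in a ball of that subspace of radius at least $T^{-7}$. Write $A^{(j)}(y)=\omega_0+\ip{\omega}{y}$, where $\omega_0^2+\|\omega\|^2=1$. If $\|\omega\|\le1/(4T)$, then $|A^{(j)}(y)|\ge\frac12$. Otherwise $j\ge1$, and the one-dimensional marginals of $y$ have density at most $jT^7\le T^8$. In both cases,
\[
\Prob\big(|A^{(j)}(y)|\le T^{-21}\big)\le8T^{-12}.
\]
There are at most $m^2T(N+1)\le4T^{10}$ pairs $(A,y)$. Let $\mathcal E$ be the event that $|A^{(j)}(y)|>T^{-21}$ for all of them.

On $\mathcal E$, the rounded function has the sign of $A(y)=n_jA^{(j)}(y)$ when $y$ is created. It keeps this sign afterwards, because later basis vectors are orthogonal to $y$ and the rounded $\alpha_j$ are positive. The same is true at $x^0=0$, and hence at every $y^k$.

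Let $\Theta_i$ consist of the specialists whose entries with index $j\le D$ encode in this way the functions that separate $\C_i$ from the other cells, and whose $\gamma_j$ is the rounding of $\ip{c_i}{q_j}$ for $1\le j\le D$. If there are fewer than $m$ cells, the remaining rows encode the constant function $1$. This fixes at most $2m(D+1)$ entries, each with at most $2/\varrho$ possible values. The error of the guess is at most $\sqrt T\varrho\le T^{-2}$.
\end{proof}

The part of a center outside the subspace enters through
\[
\chi_k:=|\ip{v^k}{c_{i_k}-P_kc_{i_k}}|/\|v^k\|,
\]
with $\chi_k=0$ if $v^k=0$. The next lemma is the main estimate.

\begin{lemma}\label{le:learning}
We have $\E\sum_{k<T}\chi_k\le\sqrt{mT/p}$. Moreover, on $\mathcal E$,
\begin{equation}\label{eq:learning}
\sum_{k<T}\frac{e_k}{\nu_k}\le16\sigma_1m^2(D+1)\log\frac2\varrho+4\sigma_2\sum_{k<T}\chi_k+12.
\end{equation}
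\end{lemma}
\begin{proof}
Adding $v^k$ to the subspace increases $\sum_i\|P_kc_i\|^2$ by at least $\chi_k^2$. This sum never exceeds $m$, and the coin of Step 4 is independent of $\chi_k$. Hence $p\,\E\sum_k\chi_k^2\le m$, and the first claim follows from the Cauchy--Schwarz inequality.

Now work on $\mathcal E$, and let $c=c_{i_k}$ and $\theta\in\Theta_{i_k}$. By \eqref{eq:mistake}, Proposition~\ref{pr:first} and Lemma~\ref{le:faithful},
\begin{align*}
\ip{v^k}{z^k-c(\theta)}
&=\ip{v^k}{z^k-y^k}+\ip{v^k}{y^k-c}+\ip{v^k}{c-P_kc}+\ip{v^k}{P_kc-c(\theta)}\\
&\ge e_k-\nu_k(\sigma_2\chi_k+3/T).
\end{align*}
Since $\log(1+t)\ge\min\{t/2,2t\}$ for $|t|\le\frac12$, the logarithm of the factor \eqref{eq:factor} is at least
\[
\frac1{8\sigma_1}\Big(\frac{e_k}{\nu_k}-4\sigma_2\chi_k-\frac{12}T\Big).
\]
The weight of $\Theta_i$ never exceeds one. Therefore these logarithms, summed over the iterations with $i_k=i$, total at most $2m(D+1)\log(2/\varrho)$. Summing over $i$ gives \eqref{eq:learning}.
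\end{proof}

\subsection{Oracle-complexity analysis}
Lemma~\ref{le:learning} controls the iterations in which the subgradient is small relative to the residual. The remaining iterations are controlled by descent.

\begin{theorem}\label{th:upper}
Let $f\in\mathcal F_m(L,R)$ and $\kappa=LR^2/\varepsilon\ge1$, and assume {\bf(B)}. Algorithm~\ref{alg} makes at most
\[
C\,m^3\kappa^{2/3}\log^3(4m\kappa)
\]
oracle calls, where $C$ is an absolute constant. With probability at least $2/3$, its output $y$ satisfies $e(y)\le\varepsilon$.
\end{theorem}
\begin{proof}
Each iteration makes $\mathcal O(\log N)=\mathcal O(\log T)$ calls, which gives the stated count. We continue in the normalized units. If $e_k>\varepsilon$, then at least one of the following holds:
\[
\text{(a)}\ \ e_k\ge\nu_k,\qquad\text{(b)}\ \ \|P_kv^k\|>\sigma_1e_k,\qquad\text{(c)}\ \ \|v^k\|>\sigma_2e_k.
\]
On $\mathcal E$, the number of iterations of type (a) is at most the right side of \eqref{eq:learning}.

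Suppose that $e_k>\varepsilon$, that (b) holds, and that Step 4 chooses $\sigma_1$. By \eqref{eq:descent}, $f$ decreases by at least $\varepsilon^{2/3}e_k/20$. The values never increase, so at every later iteration with the same index $i_k$ the residual is at most $(1-\varepsilon^{2/3}/20)e_k$. All residuals are at most $\frac12$, so this happens at most $21\varepsilon^{-2/3}\Lambda$ times per cell. The choice $\sigma_1$ has conditional probability at least $\frac12$. Thus the expected number of iterations with $e_k>\varepsilon$ and (b) is at most $42m\varepsilon^{-2/3}\Lambda$.

In case (c), the choice $\sigma_2$ gives $\bar v=v^k$ and a decrease of at least $\varepsilon^{1/2}e_k/20$. The same argument bounds the expected number of iterations with $e_k>\varepsilon$ and (c) by $21m\varepsilon^{-1/2}\Lambda/p$.

The output is a uniformly chosen iterate, so $\Prob(e(y)>\varepsilon)$ is at most
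\[
\frac{32}{T^2}+\frac1T\Big(16\sigma_1m^2(pT+1)\log\frac2\varrho+4\sigma_2\sqrt{\frac{mT}p}+12+\frac{42m\Lambda}{\varepsilon^{2/3}}+\frac{21m\Lambda}{p\,\varepsilon^{1/2}}\Big).
\]
By \eqref{eq:param}, we have $pT\ge Km\varepsilon^{-1/2}\Lambda$ and $\log(2/\varrho)=\mathcal O(\Lambda+\log K)$. The displayed quantity is therefore $\mathcal O(K^{-1/2})$, which is less than $1/3$ for a suitable $K$.
\end{proof}

\section{A matching lower bound}\label{sec:lower}
The notation of Section~\ref{sec:alg} is no longer in force. Fix an integer $\nu\ge22$, let $Z$ be an integer that is large in terms of $\nu$, and put
\[
s=Z^\nu,\qquad J=s^3,\qquad k=4\nu.
\]
We construct a smooth function with $J$ stages, each of which takes about $s$ queries to pass. We then show that a bounded number of random linear tests identifies, at any given point, a descent direction of squared norm about $J$. Finally we repair the function at the rare points where the tests fail. Up to fixed powers of $Z$, this gives $s^4$ queries for $\kappa=s^6$.

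\subsection{A chain of locks}
Let $r(t)=\int_0^t\min\{\xi_+,1\}\,d\xi$, so that $r$ is convex, vanishes for $t\le0$, and satisfies $r(t)\ge t-\frac12$. Put
\[
\sigma(t)=t-r(t),\qquad\psi(t)=r(t)-r(t-1).
\]
The derivatives of $r,\sigma,\psi$ are Lipschitz and lie in $[0,1]$. We have $\sigma(t)=t$ for $t\le0$ and $0\le\sigma(t)\le\frac12$ for $t\ge0$. Also $0\le\psi\le1$, with $\psi(t)=0$ for $t\le0$ and $\psi(t)\ge\frac12$ for $t\ge1$.

The variables are $X=(x,u)$, where $x=(a_1,b_1,\dots,a_J,b_J)$ and $u\in\R^s$. We use the Euclidean structure
\[
\|X\|^2=\|x\|^2+s\|u\|^2.
\]
For each stage $t\le J$, let $M_t\subset\{1,\dots,s\}^2$ be a random set of \emph{marked} pairs. Each pair is marked independently with probability $Z^{-18}/s$. Define
\begin{gather*}
z=a-b\in\R^J,\qquad z^t=(z_1,\dots,z_{t-1},a_t,0,\dots,0),\qquad\rho_t=\sqrt{1+\|z^t\|^2},\\
\tau^t=(b_t,a_{t+1},b_{t+1},\dots,a_J,b_J),\qquad\pi_t^\pm=\|(\pm\tau^t-\one/J)_+\|,\\
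D_t=Z^{-3}(a_t-Z^{-3}\rho_t),\qquad W_t=\max_{(j,l)\in M_t}(u_j-l/s).
\end{gather*}
The \emph{lock} of stage $t$ is $\Lambda_t=\max\{S_t,V_t,Q\}\le13$, where
\[
S_t=12+\sigma(-D_t-1),\qquad V_t=7+\sigma(W_t-4)+\sigma(D_t-10),\qquad Q=2-\frac Zs\sum_{j}\psi(u_j).
\]
The piece $V_t$ is omitted if $M_t$ is empty. Finally, put
\begin{gather*}
O_t=-b_t+r(\pi_t^--1),\qquad
\Phi_t=-20t+Z^{-4}\rho_t+\max\{O_t,\ \Lambda_t-2r(\pi_t^+-1)\},\\
G=-\frac{Z^{-7}}s\sum_ju_j+\big(\max_ju_j-3\big)_+,\qquad\Phi=G+\max_{t\le J}\Phi_t .
\end{gather*}

The lock hides the piece $O_t$, which would reveal the next coordinate. To lower $Q$, a method must raise many coordinates $u_j$. To keep $V_t$ low at the same time, it must locate many marks, and each query reveals only a few. The other terms ensure that, whenever $V_t$ matters, $z_t$ is a large entry of $z$ that linear tests can detect.

The function $\Phi$ is $3$-Lipschitz in $x$ and in $u$ for the standard norms, and $4$-Lipschitz in $X$. It is weakly convex with an absolute constant. Indeed, $G$, $O_t$ and $W_t$ are convex, and the rule of Section~\ref{sec:prel} applies to $\sigma(W_t-4)$. The remaining terms have Lipschitz gradients with absolute constants. For $r(\pi_t^+-1)$, this holds because $(\pi_t^+-1)_+$ is the distance to a convex set.

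Fix a small absolute $\lambda\le1/16$, and let $F$ be the Moreau envelope of $\Phi$ from Proposition~\ref{pr:moreau}. Then $F$ is $4$-Lipschitz, $F(0)\le\Phi(0)\le0$, and the minimizer $X'=(x',u')$ satisfies
\begin{equation}\label{eq:local}
\|X-X'\|\le\tfrac14,\qquad\|u-u'\|\le3\lambda/s<1/(2s).
\end{equation}

\begin{lemma}\label{le:euler}
For every $X$, we have $\ip{\nabla F(X)}{X}\ge F(X)-J$.
\end{lemma}
\begin{proof}
Put $\mathcal D\varphi(X)=\varphi(X)+\varphi'(X;-X)$. This operation is linear, fixes constants, and vanishes on linear functions. For a finite maximum, it equals its value on one of the active pieces. A direct computation gives $|\mathcal D\varphi|\le3$ for $\varphi\in\{\rho_t,\pi_t^\pm,W_t,G\}$. For $\gamma\in\{r,\sigma,\psi\}$ we have
\[
\mathcal D(\gamma\circ\varphi)=\gamma(\varphi)-\varphi\gamma'(\varphi)+\gamma'(\varphi)\mathcal D\varphi,
\qquad|\gamma(t)-t\gamma'(t)|\le2.
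\]
The constants $-20t$ are negative, so $\mathcal D\Phi\le\mathcal O(Z)\le J$. By Proposition~\ref{pr:moreau},
\[
\ip{\nabla F(X)}{X}\ge-\Phi'(X';-X')+\lambda\|\nabla F(X)\|^2\ge\Phi(X')+\lambda\|\nabla F(X)\|^2-J\ge F(X)-J.\qedhere
\]
\end{proof}

\subsection{A random partition with a bounded number of cells}
Independently of each other and of the marks, draw standard Gaussian vectors $\alpha^1,\dots,\alpha^k\in\R^J$, uniform indices $j_1,\dots,j_k\in\{1,\dots,s\}$, and a shift $\zeta$ uniform in the ball $\|\zeta\|\le\frac14$. We call these data the \emph{secret}. Let $I_j$ be the set of stages $t$ for which some pair $(j,l)$ belongs to $M_t$. We write $z_I$ for $z$ with its entries outside $I$ set to zero.

To a point $X$ we assign a direction as follows. Let $\tilde z$ and $\tilde u$ be the values of $z$ and $u$ at $X+\zeta$. Choose $\alpha\in\{\pm\alpha^i\}$ with $\ip{\alpha}{\tilde z}=\|\tilde z\|_\alpha$, breaking ties in a fixed order. Call $j\in\{j_1,\dots,j_k\}$ \emph{accepted} if
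\begin{equation}\label{eq:accept}
\tilde u_j\le2\qquad\text{and}\qquad\|\tilde z_{I_j}\|_\alpha\le Z^{-6}\|\tilde z\|_\alpha .
\end{equation}
The direction $d$ has components
\[
d_a=\one-\alpha/Z,\qquad d_b=\one,\qquad d_u=-\one+Z^9s\,\mathbf e_j,
\]
where $j$ is the first accepted index. If there is none, $d_u=-\one$. The entries of $d_a$ are truncated to $[\frac12,\frac32]$, so that $\|d\|\le2Z^9\sqrt J$.

The direction is determined by the signs of a family of affine functions of $X$ whose size depends only on $k$. Their zero sets cut the space into at most $m_0=m_0(\nu)$ closed polyhedra $K_i$, and $d$ is constant on the interior of each. Let $d_i$ be $Z^7$ times this constant value. Define the open set of \emph{good} points
\[
\G=\bigcup_i\{X\in\inte K_i:\ \ip{\nabla F(X)}{d_i}<-1\}.
\]
We call the marks \emph{sparse} if $|M_t|\le sZ^{-17}$ for all $t$. Since $\E|M_t|=sZ^{-18}$, Chernoff's bound shows that they are sparse with probability tending to one as $Z\to\infty$.

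\begin{lemma}\label{le:good}
For all sparse marks and every $X$, the probability over the secret that $X\notin\G$ is less than $Zs^{-4}$.
\end{lemma}
\begin{proof}
The shift ensures that $X$ is almost surely interior to some $K_i$. Condition on $\zeta$. In this proof, quantities without a tilde are evaluated at $X'$, which is within $\frac12$ of $X+\zeta$. A dot denotes the derivative at $X'$ in the direction $d$. By Proposition~\ref{pr:moreau}, it suffices to show that $\dot\Phi<-Z^{-7}$.

Call an index $j$ \emph{suitable} if $u_j<1$ and $\|\tilde z_{I_j}\|\le Z^{-8}\|\tilde z\|$. Sparsity gives $\sum_j\|\tilde z_{I_j}\|^2\le sZ^{-17}\|\tilde z\|^2$, so the second condition fails for at most $s/Z$ indices. If $Q\ge-2$, the first condition fails for at most $8s/Z$ indices. We require the following:
\begin{itemize}
\item[(i)] if $Q\ge-2$, then some $j_i$ is suitable;
\item[(ii)] both inequalities \eqref{eq:sketch} hold for $\tilde z$ and for each $\tilde z_{I_{j_i}}$;
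\item[(iii)] the upper inequality in \eqref{eq:sketch} holds for $\mathbf e_t$, $z^t$ and $z^t-\tilde z$, for every $t$.
\end{itemize}
The total probability of failure is at most
\[
(9/Z)^k+(k+1)Z^{-k}+2k(3J+k+1)e^{-Z^2/8}<Zs^{-4}.
\]

Assume (i)--(iii). Then $d_a$ is not truncated, and every suitable $j_i$ is accepted. We have
\begin{equation}\label{eq:dots}
\dot\rho_t=\frac{a_t-\ip{\alpha}{z^t}/Z}{\rho_t}\in[-2,2],\qquad
\tfrac14Z^{-3}\le\dot D_t\le2Z^{-3},\qquad\dot\pi_t^+\ge0\ge\dot\pi_t^- .
\end{equation}
An accepted index has $u_j<3$. Hence $\dot G\le Z^{-7}$. This bound improves by $1$ if $\max_ju_j>3$, and by $Z^2$ if an index is accepted.

It remains to examine the active pieces of each $\Phi_t$. If $O_t$ is active, then $\dot O_t\le-1$, which suffices. If the other piece is active, then $b_t\le\pi_t^++1/J$ and $\pi_t^+\le r(\pi_t^+-1)+\frac32$ give
\[
13\ge\Lambda_t\ge r(\pi_t^+-1)+r(\pi_t^--1)-2 .
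\]
Consequently $\Lambda_t\ge-2$, $\|\tau^t\|\le\pi_t^++\pi_t^-+1\le19$, and
\begin{equation}\label{eq:close}
\|\tilde z-z^t\|\le30.
\end{equation}
The term $-2r(\pi_t^+-1)$ has nonpositive derivative. We must therefore bound $\Delta:=\dot G+Z^{-4}\dot\rho_t+\dot P$, where $P\in\{S_t,V_t,Q\}$ attains $\Lambda_t$. There are four cases.

\emph{Case 1: $P=S_t$ and $D_t\ge-1$.} Here $\dot S_t=-\dot D_t$, so $\Delta\le Z^{-7}+2Z^{-4}-\frac14Z^{-3}$.

\emph{Case 2: $P=S_t$ and $D_t<-1$.} Here $a_t<Z^{-3}\rho_t-Z^3$. Since $a_t\ge-\rho_t$, this forces $\rho_t\ge Z^3/2$. By (ii), (iii) and \eqref{eq:close},
\[
\ip{\alpha}{z^t}\ge\|\tilde z\|/Z-15Z\ge(\rho_t-31)/Z-15Z\ge\rho_t/(2Z).
\]
Thus $\dot\rho_t\le Z^{-3}-\frac12Z^{-2}$. As $\dot S_t\le0$, we obtain $\Delta\le2Z^{-7}-\frac12Z^{-6}$.

\emph{Case 3: $P=V_t$.} The inequality $V_t\ge-2$ implies $D_t\ge\frac12$, that is, $a_t\ge Z^3/2+Z^{-3}\rho_t$. By \eqref{eq:close}, $\tilde z_t>Z^{-3}\|\tilde z\|$. On the other hand, \eqref{eq:accept} and (ii) give $\|\tilde z_{I_j}\|\le Z^{-4}\|\tilde z\|$ for an accepted index $j$. Hence $t\notin I_j$, and $\dot W_t=-1$ whether or not an index is accepted. If $W_t\le4$, then $\sigma(W_t-4)$ has derivative $-1$. If $W_t>4$, its derivative is nonpositive, and $\max_ju_j>3$. In both situations, $\Delta\le-1+Z^{-7}+2Z^{-4}+2Z^{-3}$.

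\emph{Case 4: $P=Q$.} By (i), an index is accepted. Since $\dot Q\le Z$, we obtain $\Delta\le1+Z-Z^2$.

In every case $\Delta<-Z^{-7}$ for large $Z$.
\end{proof}

Put $R_0=46Z^{16}J^{3/2}$, so that $\|23Jd_i\|\le R_0$. We need the lemma with a uniform margin: there is $\eta>0$ such that, for all sparse marks,
\begin{equation}\label{eq:margin}
\Prob\big(\dist(X,\G^c)<2\eta\big)<Zs^{-4}\qquad\text{whenever }\|X\|\le6R_0.
\end{equation}
Indeed, since $\G$ is open, each $X$ admits such a number $\eta_X$. Then $\eta_X/2$ works on the ball of radius $\eta_X$ about $X$. Compactness, and the fact that there are finitely many choices of marks, give \eqref{eq:margin}.

\subsection{Completion to a piecewise star-convex function}
We add variables $v\in\R^{m_0}$ and $w\in\R$, and write $Y=(X,v,w)$. The variable $w$ provides descent where the tests fail. The variable $v$ tilts each cell so that it contains its center. Concave kinks allow both changes to be made arbitrarily close to the good points without increasing $L$.

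\begin{proposition}\label{pr:complete}
For every choice of marks and secret, there are $\beta_0>0$ and a $12$-Lipschitz, $(1+1/\lambda)$-semiconcave function $q(Y)\le F(X)+22J$ with the following properties.
\begin{itemize}
\item[(i)] The space is partitioned into at most $2m_0$ closed polyhedra with nonempty, disjoint interiors. Each contains a point $c$ with $\|c\|^2\le2R_0^2+1$ such that $q(c+t(Y-c))\le tq(Y)$ for all its points $Y$ and all $t\in[0,1]$.
\item[(ii)] If $\|X\|\le6R_0$, $\dist(X,\G^c)\ge2\eta$ and $\|(v,w)\|\le\beta_0/8$, then $q=F+22J$ near $Y$.
\end{itemize}
\end{proposition}
\begin{proof}
Choose $y_i\in K_i$ and a linear map $A$ on $\R^{m_0}$ with $A\mathbf e_i=23Jd_i-y_i$. The cells and their centers are
\[
K_i^\pm=\{(X,v,w):\ X-Av\in K_i,\ \pm w\ge0\},\qquad c_i^\pm=(23Jd_i,\mathbf e_i,\pm R_0)\in K_i^\pm .
\]
By mollification, choose a smooth function $\chi$ with values in $[0,1]$, compactly supported in $\{\dist(\cdot,\G^c)>\eta\}$, and equal to one at the points $X$ described in (ii). Let $\beta=\beta_0\chi$, where $\beta_0>0$ is so small that $\|A\|\beta_0\le\eta$ and each of $\beta$, $\|\nabla^2\beta\|$ and $(\|X\|+R_0)\|\nabla\beta\|$ is at most one everywhere. Define
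\[
q(Y)=F(X)+22J-\big(6|w|+\|v\|-\beta(X)\big)_+ .
\]
The regularity claims and (ii) are immediate.

For (i), we verify the hypothesis of Proposition~\ref{pr:converse} on $K_i^\pm$. We may ignore the null set on which $w$, $v$ or the expression in parentheses vanishes.

Suppose first that this expression is negative. Then $\beta(X)>0$, so the closed ball of radius $\eta$ about $X$ lies in $\G$, and hence in the interior of a single polyhedron. Also $\|Av\|\le\eta$, so this polyhedron is $K_i$. By the definition of $\G$ and Lemma~\ref{le:euler},
\[
\ip{\nabla q}{Y-c_i^\pm}=\ip{\nabla F}{X}-23J\ip{\nabla F}{d_i}\ge F+22J=q.
\]
Suppose now that the expression is positive. Then
\begin{align*}
\ip{\nabla q}{Y-c_i^\pm}-q
&=\big(\ip{\nabla F}{X}-F-22J\big)-\ip{\nabla F}{23Jd_i}+6R_0\\
&\qquad+v_i/\|v\|+\ip{\nabla\beta}{X-23Jd_i}-\beta\\
&\ge-23J-4R_0+6R_0-3\ \ge\ 0.\qedhere
\end{align*}
\end{proof}

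We now hide the coordinates. Let $U$ be a uniformly random matrix with $2J+m_0+1$ orthonormal columns in $\R^{n_0}$, independent of the marks and the secret. The dimension $n_0$ will be chosen large. To $\xi=(y,\sqrt s\,u)\in\R^{n_0+s}$ we associate $(x,v,w)=U^\top y$, and we regard $q$ as a function of $\xi$. To deal with very distant queries, define
\begin{equation}\label{eq:hard}
\omega(\xi)=20\big(\sqrt{1+\|\xi\|^2}-2R_0\big),\qquad f=\Psi(q,\omega):=r\big(\omega+r(q-\omega)\big).
\end{equation}

\begin{corollary}\label{co:class}
There is an absolute constant $L_0$ such that $f\in\mathcal F_{2m_0}(L_0,2R_0)$, with all cell minima equal to zero. Moreover $f\ge q-1$, and $f=r(\omega)>J$ when $\|\xi\|>6R_0$.
\end{corollary}
\begin{proof}
The function $\Psi$ is convex, nonnegative and nondecreasing in each variable. It has a bounded Lipschitz gradient and vanishes at the origin. In particular, $f$ is semiconcave with an absolute constant.

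Pull the cells of Proposition~\ref{pr:complete} back to $\R^{n_0+s}$, and embed their centers isometrically by means of $U$. The convex function $\omega$ is nonpositive at each center, so it satisfies the inequality in Proposition~\ref{pr:complete}(i), as $q$ does. Hence, on the cell of $c$,
\[
0\le f(c+t(\xi-c))\le\Psi(tq(\xi),t\omega(\xi))\le tf(\xi).
\]
This proves the first claim. The bound $f\ge q-1$ follows from $r(t)\ge t-\frac12$. Finally, for $\|\xi\|>6R_0$ we have $q\le22J+12\|\xi\|<\omega$ and $\omega\ge80R_0$.
\end{proof}

\subsection{Oracle-complexity analysis}
It remains to show that the locks must be opened one at a time, and that the secret stays invisible meanwhile.

\begin{lemma}\label{le:hide}
Let $B=sZ^{-21}$ and $T=JB$. If $n_0$ is large enough, then for every randomized method, with probability at least $9/10$, its first $T$ queries to the random function \eqref{eq:hard} all satisfy $f(\xi)>J$.
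\end{lemma}
\begin{proof}
We run the method against an auxiliary oracle that does not use the secret. We then show that, with high probability, its answers are those of $f$.

\emph{The auxiliary oracle.} Divide the queries into $J$ blocks of length $B$. During block $t$, the oracle knows $M_1,\dots,M_{t-1}$ and the columns of $U$ belonging to $a_1,b_1,\dots,a_t$. At each query of the block, it orders the pairs $(j,l)$ not yet inspected in this block by decreasing \emph{height} $u_j-l/s$. It then inspects the first $2sZ^{19}$ of them for membership in $M_t$. In the whole block it inspects $2s^2/Z^2\le s^2/Z$ pairs.

Let $\Phi^\circ$ be obtained from $\Phi$ by deleting the stages after $t$, setting $\tau^t=0$, omitting $O_t$, and using only the inspected marks in $W_t$. Let $F^\circ$ be its Moreau envelope. The oracle returns the value and gradient of $\Psi(F^\circ+22J,\omega)$ if $\|\xi\|\le6R_0$, and those of $r(\omega)$ otherwise. The latter answers are always correct by Corollary~\ref{co:class}, so we consider only queries with $\|\xi\|\le6R_0$.

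\emph{Three likely events.} In the auxiliary run, we require at each such query that:
\begin{itemize}
\item[(a)] one of the first $sZ^{19}$ newly inspected pairs is marked;
\item[(b)] $\dist(X,\G^c)\ge2\eta$;
\item[(c)] $\|(\tau^t,v,w)\|<\min\{1/J,\beta_0/8\}$.
\end{itemize}
Uninspected pairs are independent of the past, so (a) fails at some query with probability at most $Te^{-Z}$. The marks and the points $X$ are jointly independent of the secret. By \eqref{eq:margin}, the probability that the marks are sparse and (b) fails at some query is at most $TZs^{-4}=Z^{-20}$.

A query in block $t$ depends on $U$ only through the known columns. Given these, the other columns are uniformly distributed in their orthogonal complement. The conditional mean of $\|(\tau^t,v,w)\|^2$ is therefore at most
\[
36R_0^2(2J+m_0+1)/(n_0-2J).
\]
The distribution of $\beta_0>0$ depends neither on $n_0$ nor on the method. So the probability that (c) fails tends to zero as $n_0\to\infty$, uniformly over methods. Altogether, (a)--(c) hold at all queries with probability at least $9/10$.

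\emph{The answers agree.} Fix a query $X=(x,u)$ in block $t$ that satisfies (a)--(c). Let $\mathcal N$ be the open set of points $(\hat x,\hat u)$ with $\|\hat\tau^t\|_\infty<1/J$ and $\|\hat u-u\|<1/(2s)$. Let $H$ be the height of the marked pair in (a). At most $2s$ pairs have heights in $[H-1/s,H]$, so every pair still uninspected has height less than $H-1/s$. Consequently the inspected marks determine $W_t$ on $\mathcal N$.

We claim that $\Lambda_t\ge1$ at each point of $\mathcal N$. If $D_t\le10$, then $S_t\ge1$. If at most $s/Z$ entries of $\hat u$ are positive, then $Q\ge1$. In the remaining case, more than $s^2/Z$ pairs have height at least $-1-1/(2s)$. Since at most $s^2/Z$ pairs are inspected in the block, we have $H\ge-1-1/(2s)$. Thus $W_t\ge-2$, and together with $D_t>10$ this gives $V_t\ge1$. The claim is proved.

On $\mathcal N$, for every $t'\ge t$ we have $\pi_{t'}^\pm=0$, $O_{t'}\le1/J$ and $|\rho_{t'}-\rho_t|\le1$. Hence $\Phi_t=-20t+Z^{-4}\rho_t+\Lambda_t$, and $\Phi_{t'}<\Phi_t$ for $t'>t$. The earlier stages do not depend on $\hat\tau^t$ there. Therefore $\Phi=\Phi^\circ\ge-20J$ on $\mathcal N$.

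The minimizer defining $F^\circ(X)$ has the same coordinates $\tau^t$ as $X$ and satisfies \eqref{eq:local}. It lies in $\mathcal N$, so it is a local minimizer of the strongly convex problem defining $F(X)$, and hence the global one. Thus $F$ and $F^\circ$ have the same value and gradient at $X$, and $F(X)\ge-20J$. By Proposition~\ref{pr:complete}(ii), $q=F+22J$ near the query. So $f$ is continuously differentiable there, the auxiliary answer is correct, and $f\ge2J-1>J$. By induction over the queries, the true run coincides with the auxiliary run.
\end{proof}

\begin{theorem}\label{th:lower}
For every $\delta>0$ there are $m(\delta)$ and $\kappa(\delta)$ with the following property. Let $m\ge m(\delta)$ and $\kappa=LR^2/\varepsilon\ge\kappa(\delta)$. In a sufficiently large dimension, for every randomized method making at most $\kappa^{2/3-\delta}$ oracle calls, there is $f\in\mathcal F_m(L,R)$ with equal cell minima for which the output $x$ satisfies
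\[
f(x)-\min_\C f>\varepsilon
\]
with probability at least $9/10$. This holds for $\C=\R^n$ and for $\C=B(0,10R)$.
\end{theorem}
\begin{proof}
Regard the output as one more query. By Lemma~\ref{le:hide} and averaging, a method with fewer than $T=Z^{4\nu-21}$ calls fails to reach accuracy $J$, with probability at least $9/10$, on some fixed function \eqref{eq:hard}. The parameter of this instance is
\[
L_0(2R_0)^2/J=C_0Z^{6\nu+32},
\]
where $C_0$ is absolute. Choose $\nu$ with $(4\nu-21)/(6\nu+32)>2/3-\delta$, and put $m(\delta)=2m_0(\nu)$. Given a large $\kappa$, take the largest integer $Z$ with $C_0Z^{6\nu+32}\le\kappa$. Then $T>\kappa^{2/3-\delta}$, and rescaling the variable and the values gives the claim for $\C=\R^n$. The centers are interior to $B(0,10R)$, so the restriction of $f$ to this ball also satisfies Definition~\ref{def:class}.
\end{proof}

Theorems~\ref{th:upper} and~\ref{th:lower} prove \eqref{eq:main}, and so determine the exponent.

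\begin{corollary}
We have
\[
\lim_{m\to\infty}\liminf_{\kappa\to\infty}\frac{\log\Comp_m(\kappa)}{\log\kappa}
=\lim_{m\to\infty}\limsup_{\kappa\to\infty}\frac{\log\Comp_m(\kappa)}{\log\kappa}=\frac23 .
\]
\end{corollary}

\section{Conclusions}\label{sec:concl}
Piecewise star-convex DC functions with finitely many unknown cells have oracle-complexity exponent $2/3$. They can be minimized polynomially faster than the $\mathcal O(1/k)$ guarantee of \cite{DFU}, with an explicit bound and no transient. On the other hand, a constant number of cells already makes them polynomially harder than smooth convex functions.

Several questions remain open. We do not know the exact exponent for a given small number of cells, such as $m=2$, or the best dependence on $m$. We also do not know whether the upper bound can be attained in polynomial time, or under constraints that are active at the centers. Finally, Proposition~\ref{pr:complete} relies on the concave kinks of $f$, so the exponent may be smaller when $h$ is smooth.

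\end{document}
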